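# The retention limit of synapse-wise regularization in a linear teacher-student model

Claude

*Autonomous unpublished manuscript*

## Abstract

Many continual learning algorithms protect old knowledge by assigning an importance to each synapse. In the linear teacher-student model of Hiratani (2024), the full Fisher information metric prevents forgetting and its diagonal does not, but it has been unclear whether better importances could close this gap. Here, we determine how much they can achieve. Consider two tasks with feature similarity $\rho_a<1$ and readout similarity $\rho_b$, a latent dimension $N_s\to\infty$, and a width $N_s\ll N_x\le e^{o(N_s)}$. Among nonnegative diagonal quadratic regularizers and plasticity gates that are chosen before the new targets are seen and that fit the new task, the best limiting retention is exactly $1-\rho_a^2(1-\rho_b^2)$. For jointly Gaussian tasks and metrics computed from the first task, the same limit holds for blocks of size $o(N_s/\log N_x)$. In that setting, we also find the optimal exponent with which diagonal metrics reduce forgetting at exponential width. By contrast, learning rates of both signs, computed from the Fisher diagonal alone, give asymptotically perfect retention once $N_x\gg N_s^2$. For jointly Gaussian tasks, quadratic width is necessary for any such rule. The failure of diagonal metrics in this model is thus caused by their positivity.

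## 1 Introduction

A network trained on a new task tends to lose the previous one. A common remedy is to give each synapse an importance and to penalize changes of the important ones. Elastic weight consolidation takes the importance from the diagonal of the Fisher information matrix [2]. Other methods use the training path [3] or the output sensitivity [4], or freeze the weights of large magnitude [5].

Hiratani [1] compared continual learning algorithms in a teacher-student model whose $N_x$ inputs and whose targets are generated from an $N_s$-dimensional latent variable. The model separates feature similarity $\rho_a$ from readout similarity $\rho_b$. For $N_s\ll N_x$, plain gradient descent leaves an error on the first task that can be written as

$$\rho_a^2(\rho_a-\rho_b)^2+\rho_a^2(1-\rho_b^2). \tag{1}$$

Random plasticity gating does not change this error, whereas the full Fisher metric removes it when $\rho_a<1$. In simulations, the diagonal of the metric loses this benefit.

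These findings concern particular importances. A learner that selects its $N_x$ importances freely has many more parameters than the $N_s$ directions it must protect, so one might expect some selection to work well in a wide network.

We show that the best selection removes the first term of Eq. 1 and none of the second. The lower bound holds for every width subexponential in $N_s$ and extends to a tradeoff between the errors on the two tasks. The importances may have any dynamic range. They may depend arbitrarily on the first task, and even on the features of the second.

We then determine what it takes to reduce the second term by a constant factor. The table gives the answer for jointly Gaussian tasks with fixed $0<\rho_a<1$ and $\rho_b<1$. It assumes that the plasticity matrix (the inverse of the metric) is computed from the first task and that the second task is fitted exactly.

| Plasticity matrix | Required width $N_x$ | Result |
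|---|---|---|
| Positive semidefinite, unrestricted | $2N_s$ suffices | Section 5.2; cf. [1, 6] |
| Diagonal, entries of either sign | $\Theta(N_s^2)$ | Theorems 5 and 6 |
| Diagonal, nonnegative | $\exp(\Theta(N_s))$ | Theorems 1 and 3 |
| Positive semidefinite, blocks of size $N_b$ | at least $\exp(\Omega(N_s/N_b))$ | Theorem 4 |

The signed rule uses the same stored statistic as elastic weight consolidation. The Fisher diagonal therefore holds enough information to prevent forgetting at polynomial width, although no nonnegative diagonal quadratic penalty can exploit it.

## 2 Related works

The dependence of forgetting on task similarity in unregularized linear models was analyzed in [7, 8], and Hiratani [1] added latent structure, gating and weight regularization. Heckel [6] proved that elastic weight consolidation can fail where a sketch of the full Jacobian succeeds. Hidekel and Raviv [9] argued, with experiments, that a diagonal penalty does not selectively protect the vulnerable directions. Karpel and Soudry [10] computed the asymptotic loss for given, spectrally bounded diagonal regularizers, with independent features and a shared teacher. These works did not determine the optimum over importances fitted to the realized data, which is the question studied here.

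Another line of work limits memory, measured by the rank of the regularizer [11] or in bits [12, 13, 14]. Our main lower bound is of a different kind. It holds at widths where the diagonal has far more than $N_s^2$ entries, although $2N_s^2$ suitable numbers suffice for perfect retention (Section 5.2).

Several ingredients are classical. Cauchy–Binet expansions of weighted least squares appear in [15] and underlie volume sampling [16]. Our optimal gate follows the idea of freezing large weights in PackNet [5]. The polynomial in our signed rule is the multivariate form of the one in fourth-order Gaussian smoothing kernels [17], where negative weights also serve to cancel a second moment.

## 3 Teacher-student model with a general plasticity matrix

We use the model of [1]. In task $\mu$, the input and the target are

$$\boldsymbol s\sim\mathcal N(0,I),\qquad \boldsymbol x=A_\mu\boldsymbol s,\qquad y^*=\boldsymbol b_\mu^\top\boldsymbol s,$$

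where $A_\mu\in\mathbb R^{N_x\times N_s}$ and $N_x\ge N_s\ge2$. The student $y=\boldsymbol w^\top\boldsymbol x$ has error $\epsilon_\mu[\boldsymbol w]=\|A_\mu^\top\boldsymbol w-\boldsymbol b_\mu\|^2$. We treat one output unit. With several outputs, the results apply to each separately, and each may have its own importances.

The entries of $A_1$ and $\sqrt{N_s}\,\boldsymbol b_1$ are independent standard Gaussians. This normalization of $A_1$ differs from [1] only by a rescaling of the weights. The next task is generated in one of two ways.

- **Resampled tasks.** Each entry of $A_1$ is kept with probability $\rho_a$ and redrawn otherwise. This is the definition in [1].
- **Jointly Gaussian tasks.** $A_2=\rho_aA_1+\sqrt{1-\rho_a^2}\,G$ for an independent standard Gaussian matrix $G$.

In each case, $\boldsymbol b_2$ is generated from $\boldsymbol b_1$ in the same way with similarity $\rho_b$. Both similarities lie in $[0,1]$.

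Starting from a weight $\boldsymbol w_1$, the student learns task 2 by

$$\boldsymbol w_2=\boldsymbol w_1+Y(\boldsymbol b_2-A_2^\top\boldsymbol w_1),\qquad Y=PA_2(\lambda I+K)^{-1},\qquad K=A_2^\top PA_2. \tag{2}$$

We call the symmetric matrix $P$ the *plasticity matrix*. If $P=\Omega^{-1}\succ0$ and $\lambda>0$, then $\boldsymbol w_2$ minimizes

$$\epsilon_2[\boldsymbol w]+\lambda(\boldsymbol w-\boldsymbol w_1)^\top\Omega(\boldsymbol w-\boldsymbol w_1).$$

If $\lambda=0$, task 2 is fitted exactly. If in addition $K\succ0$, then $\boldsymbol w_2$ is the limit of the flow

$$\dot{\boldsymbol w}=-PA_2(A_2^\top\boldsymbol w-\boldsymbol b_2). \tag{3}$$

Plasticity gating is the case of a binary diagonal $P$. All statements refer to the event that $\lambda I+K$ is invertible. For our constructions, this event has probability tending to one.

Throughout, $\boldsymbol w_1$, $P$ and $\lambda$ may be arbitrary functions of $(A_1,\boldsymbol b_1,A_2)$, but may not depend on the new targets $\boldsymbol b_2$. We say that $P$ is *computed from task 1* if $P$ and $\lambda$ depend only on $(A_1,\boldsymbol b_1)$. Define

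$$\mathcal E_\mu=\mathbb E\big[\epsilon_\mu[\boldsymbol w_2]\mid A_1,\boldsymbol b_1,A_2\big],\qquad \mathcal E_*=\rho_a^2(1-\rho_b^2).$$

The *retention* is $1-\mathcal E_1$, and its mean is the quantity $\Delta\epsilon_{RT}$ of [1]. In asymptotic statements, $N_s\to\infty$ with $\rho_a$ and $\rho_b$ fixed, and limits and $o(1)$ terms are in probability.

## 4 Synapse-wise regularization

### 4.1 A limit for all importances

Let us first consider an arbitrary nonnegative diagonal plasticity matrix.

**Theorem 1.** *For resampled or jointly Gaussian tasks, there is a random variable $\xi\ge0$ with*

$$\mathbb E\,\xi\le C\left(\frac{\log N_x}{N_s}\right)^{1/7}$$

*such that every learner of the form (2) with diagonal $P\succeq0$ and $\lambda\ge0$ satisfies*

$$\left(\sqrt{\mathcal E_1}+\rho_a\sqrt{\mathcal E_2}\right)^2\ge\mathcal E_*-\xi. \tag{4}$$

*Here $C$ is an absolute constant. The bound also holds if $Y$ is a limit of matrices of this form, as when some importances are zero.*

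When $\log N_x=o(N_s)$, a learner that fits task 2 therefore has retention at most $1-\mathcal E_*+o(1)$. Stronger regularization cannot make both errors small, because Eq. 4 implies $\mathcal E_1+\mathcal E_2\ge\mathcal E_*/(1+\rho_a^2)-o(1)$.

The proof, in Appendix B, compares volumes. Let $Z=A_1-\rho_aA_2$, whose entries are uncorrelated with those of $A_2$. If a weighting of the neurons reduces interference in most latent directions, then the weighted volume of $A_2-tZ$ exceeds that of $A_2$ by a factor $e^{ctN_s}$ for small $t$. However, the entrywise variance has grown only by $O(t^2)$.

For nonnegative weights, the squared volume is a positive combination of the squared volumes of subsets of at most $N_s$ neurons. Some subset must therefore be exceptional. After a small fraction of the directions is discarded, each subset is exceptional with probability $e^{-\Omega(N_s^2)}$, and there are only $e^{O(N_s\log N_x)}$ subsets.

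### 4.2 An optimal plasticity gate

Let $\boldsymbol w_1=A_1(A_1^\top A_1)^{-1}\boldsymbol b_1$ be the weight that gradient descent from zero learns on task 1, and let $\boldsymbol a_i^\top$ be the $i$-th row of $A_1$. The input-target correlation at synapse $i$ is $\boldsymbol a_i^\top\boldsymbol b_1$. We keep a synapse plastic only if this correlation is small:

$$P_{ii}=\mathbf 1\{|\boldsymbol a_i^\top\boldsymbol b_1|\le\theta\|\boldsymbol b_1\|\}. \tag{5}$$

Since $\boldsymbol w_1\approx A_1\boldsymbol b_1/N_x$, this gate essentially freezes all but the smallest weights.

**Theorem 2.** *Consider resampled or jointly Gaussian tasks with $\rho_a<1$. If $\theta\to0$ and $\theta N_x/N_s\to\infty$, the gate (5) with $\lambda=0$ gives $\mathcal E_2=0$ and $\mathcal E_1\to\mathcal E_*$.*

The proof is in Appendix C.1. Together, Theorems 1 and 2 show that for $N_s\ll N_x\le e^{o(N_s)}$, the optimal retention subject to fitting task 2 is

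$$1-\rho_a^2(1-\rho_b^2).$$

The gate leaves forward transfer unchanged, because task 1 is learned as usual.

Two features of plain gradient descent disappear at the optimum. Retention is never negative, and the dip at intermediate feature similarity under $\rho_b=1$ [1, 8] is gone. The average gain is nevertheless modest. Under uniform $(\rho_a,\rho_b)$, the limiting retention rises from $43/60\approx0.72$ [1] to $7/9\approx0.78$, while the full metric achieves $1$.

## 5 Wider networks and larger blocks

### 5.1 Exponential width

Theorem 1 requires subexponential width, and this condition cannot be removed. An exponentially wide network contains neurons that happen to respond weakly to all of task 1, and plasticity can be confined to them.

**Theorem 3.** *Consider jointly Gaussian tasks with $0<\rho_a<1$. Let $\lambda=0$ and $(\log N_x)/N_s\to\kappa\in(0,\infty)$.*

*(i) There is a binary gate, computed from task 1, for which*

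$$\mathcal E_1\to\mathcal E_*\left(\frac{e^{-2\kappa}}{\rho_a^2e^{-2\kappa}+1-\rho_a^2}\right)^2 .$$

*(ii) Every diagonal $P\succeq0$ computed from task 1 satisfies, with probability tending to one,*

$$\mathcal E_1\ge c\,\mathcal E_*\,(1+\kappa)^{-5}e^{-4\kappa},$$

*where $c>0$ is an absolute constant.*

The proof is in Appendix C. The factor multiplying $\mathcal E_*$ in (i) is below one for every $\kappa>0$, so the limit breaks exactly at exponential width. The exponents in (i) and (ii) also agree. For $\rho_b<1$, reaching a small error $\varepsilon$ takes width $N_x=(1/\varepsilon)^{(1/4+o(1))N_s}$, where $N_s\to\infty$ first and then $\varepsilon\to0$.

### 5.2 Block-diagonal metrics

A natural refinement keeps interactions within small groups of synapses. We let the learner choose both the groups and the matrices inside them.

**Theorem 4.** *Consider jointly Gaussian tasks with $\rho_a<1$. Let $P\succeq0$ be computed from task 1 and be block diagonal, up to a permutation, with blocks of size at most $N_b$. If $N_b\log N_x=o(N_s)$, then*

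$$\left(\sqrt{\mathcal E_1}+\rho_a\sqrt{\mathcal E_2}\right)^2\ge\mathcal E_*-o(1).$$

The proof is in Appendix D. Small blocks thus offer no gain over the gate (5) when task 2 is fitted.

The condition on $N_b$ is sharp up to the logarithm. Take one block of $2N_s$ neurons, and let $P$ project onto the vectors supported on this block that are orthogonal to the columns of $A_1$. Then $PA_1=0$, and $K=(1-\rho_a^2)G^\top PG$ is almost surely invertible. Task 2 is therefore learned without changing any output on task 1.

## 6 Plasticity of both signs

### 6.1 A rule based on the Fisher diagonal

The flow (3) converges whenever $K\succ0$, which does not require $P\succeq0$. Let us therefore allow negative learning rates.

Consider $T$ tasks, each generated from its predecessor as in Section 3. Let $F_{\mu,i}=[A_\mu A_\mu^\top]_{ii}$ be the mean squared activity of neuron $i$ in task $\mu$. This is the $i$-th diagonal entry of the Fisher matrix. Task 1 is learned from zero with $P_1=I$. Each later task $\mu$ is learned by the flow (3) with the diagonal matrix

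$$[P_\mu]_{ii}=\tfrac12\,(N_s+2-F_{\mu-1,i}). \tag{6}$$

**Theorem 5.** *Consider resampled or jointly Gaussian tasks with $\rho_a<1$ and fixed $T$. There is a constant $C=C(\rho_a,T)$ such that, if $N_x\ge CN_s^2$, then with probability tending to one every flow converges and*

$$\max_{\mu\le T}\ \epsilon_\mu[\boldsymbol w_T]\le C\,\frac{N_s^2}{N_x}.$$

*For $T=2$, the same bound holds for $\mathcal E_1$, and $\mathcal E_2=0$.*

The proof is in Appendix E.1. Under Eq. 6, about half of the synapses move up the gradient. For a standard Gaussian row $\boldsymbol a$, the rate $d=(N_s+2-\|\boldsymbol a\|^2)/2$ satisfies

$$\mathbb E[d]=1,\qquad \mathbb E[d\,\boldsymbol a\boldsymbol a^\top]=0. \tag{7}$$

Updates therefore cancel along the features inherited from earlier tasks, while learning proceeds along the fresh features. The rule does not use $\rho_a$ or $\rho_b$, and it needs only the Fisher diagonal of the most recent task.

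### 6.2 Quadratic width is necessary

No other choice of signed rates works at a smaller order of width.

**Theorem 6.** *Consider jointly Gaussian tasks with $\rho_a<1$ and $N_x=o(N_s^2)$. For $\lambda=0$ and every real diagonal $P$ computed from task 1, we have $\mathcal E_1\ge\mathcal E_*-o(1)$.*

The proof is in Appendix E.2. Below quadratic width, negative rates give no advantage over the gate (5). For $N_s^2\ll N_x\le e^{o(N_s)}$, they reduce the optimal forgetting from $\mathcal E_*$ to zero.

## 7 Discussion

We determined how far synapse-wise protection can go in a linear teacher-student model with latent structure. The two terms of Eq. 1 have different origins. The first comes from the part of the new error that is predictable from the old readout. It lies along one latent direction, and a gate can protect that direction. The second comes from the unpredictable part, which is spread over all latent directions. In the Gaussian model, reducing it takes large blocks, exponential width, or cancellation between synapses.

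This suggests that refining an importance measure has a limited return when familiar features are paired with new targets. It also suggests a use for plasticity whose sign depends on a neuron's past activity.

**Limitations.** The lower bounds concern the update (2) with a plasticity matrix fixed before the new targets are seen. They do not cover non-quadratic penalties, early stopping, or hidden layers. Theorems 3, 4 and 6 are proved only for jointly Gaussian tasks. Theorem 1 is not quantitatively informative at the size simulated in [1] ($N_s=30$), and we have shown Eq. 4 to be tight only at $\mathcal E_2=0$. Lastly, the signed rule relies on Gaussian fourth moments and on the Markov structure of the tasks, and we have not tested it on real data.

## Appendix A: Problem setting and tools

We write $n=N_s$, $N=N_x$, $\rho=\rho_a$ and $\sigma^2=1-\rho^2$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a symmetric matrix, $e_k$ is the $k$-th elementary symmetric polynomial of its eigenvalues. The constants $c,C>0$ may change between lines. "With high probability" means with probability tending to one.

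**Standard results.** Besides Gaussian concentration, Bernstein's inequality and net arguments [18], we use the following.

- *Hanson–Wright* [18]. Let $\boldsymbol x$ have independent centered entries of bounded sub-Gaussian norm, and let $\Pi$ be an orthogonal projection of rank $r$. For $q\ge1$, the $L^q$ norm of $\|\Pi\boldsymbol x\|^2$ is at most $\mathbb E\|\Pi\boldsymbol x\|^2+C(\sqrt{rq}+q)$.
- *Covariance estimation* [18]. For $m$ i.i.d. vectors in $\mathbb R^{2n}$ of bounded sub-Gaussian norm, the empirical and true second-moment matrices differ by $o(1)$ in operator norm if $m/n\to\infty$.
- *Anderson's inequality.* Shifting a centered Gaussian vector cannot increase the probability that it lies in a symmetric convex set.
- *Sign patterns* [19, 20]. Any $m\ge h$ real polynomials of degree at most $p$ in $h$ variables realize at most $(8epm/h)^h$ sign vectors in $\{-,0,+\}^m$.

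**Reduction to the interference matrix.** Define

$$Z=A_1-\rho A_2,\qquad R=Y^\top Z,\qquad H=A_2^\top Y,\qquad M=A_1^\top Y=\rho H+R^\top.$$

Write $\boldsymbol b_2=\rho_b\boldsymbol b_1+\boldsymbol\eta$. Given $(A_1,\boldsymbol b_1,A_2)$, the vector $\boldsymbol\eta$ is centered with diagonal covariance $\Gamma/n$, where

$$\Gamma_{jj}=\begin{cases}1-\rho_b^2&\text{(jointly Gaussian)},\\ (1-\rho_b)(1+\rho_b\,n\,b_{1j}^2)&\text{(resampled)}.\end{cases}$$

In both cases, $\mathbb E\Gamma_{jj}=1-\rho_b^2$ and $\Gamma_{jj}\ge1-\rho_b$.

The residuals of $\boldsymbol w_2$ on the two tasks are $M\boldsymbol\eta$ and $-(I-H)\boldsymbol\eta$, plus terms determined by $(A_1,\boldsymbol b_1,A_2)$. Hence

$$n\mathcal E_1\ge\|M\Gamma^{1/2}\|_F^2,\qquad n\mathcal E_2\ge\|(I-H)\Gamma^{1/2}\|_F^2. \tag{8}$$

Since $M+\rho(I-H)=\rho I+R^\top$, the triangle inequality gives

$$n\left(\sqrt{\mathcal E_1}+\rho\sqrt{\mathcal E_2}\right)^2\ge\|(\rho I+R^\top)\Gamma^{1/2}\|_F^2. \tag{9}$$

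## Appendix B: Diagonal metrics

### B.1 From volumes to interference

The first lemma is deterministic.

**Lemma 1.** *Let $P\succeq0$, $\lambda\ge0$ and $\lambda I+K\succ0$. Let $Q$ be diagonal with entries in $[0,1]$. Let $0<\tau\le1/2$, let $\ell$ be an integer with $1\le\ell\le\tau^2n$, and put $k=n-\ell$. Define*

$$X_t=A_2-tZQ,\qquad \Delta_t=\log_+\frac{e_k(\lambda I+X_t^\top PX_t)}{e_k(\lambda I+K)},$$

*and let $\bar\Delta$ be the average of $\Delta_t$ over $t\in[0,2\tau]$. Then*

$$-\operatorname{tr}(RQ)\le69\tau\|R\|_F^2+\tau n+\frac{\bar\Delta}{2\tau}. \tag{10}$$

*Proof.* Put

$$\Theta_t=I-tRQ,\qquad \bar A=\begin{pmatrix}\sqrt\lambda\,I\\P^{1/2}A_2\end{pmatrix},\qquad \bar X=\begin{pmatrix}\sqrt\lambda\,I\\P^{1/2}X_t\end{pmatrix}.$$

Then $\bar A^\top\bar A=\lambda I+K$ and $\bar A^\top\bar X=(\lambda I+K)\Theta_t$. Projecting $\bar X$ onto the column space of $\bar A$ gives

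$$\Theta_t^\top(\lambda I+K)\Theta_t\preceq\lambda I+X_t^\top PX_t.$$

The function $e_k$ is monotone on positive semidefinite matrices and equals the trace of the $k$-th exterior power. The least singular value of $\wedge^k\Theta_t$ is the product of the $k$ smallest singular values of $\Theta_t$. This product is therefore at most $e^{\Delta_t/2}$.

The $\ell$ largest singular values satisfy $s_i(\Theta_t)\le1+t\,s_i(RQ)$. Thus, by Cauchy–Schwarz,

$$\log|\det\Theta_t|\le\tfrac12\Delta_t+t\sqrt\ell\,\|R\|_F. \tag{11}$$

To bound the left side from below, we use that every $z\in\mathbb C$ satisfies

$$\int_0^1\log|1-uz|\,du\ge-\tfrac12\operatorname{Re}z-17|z|^2. \tag{12}$$

For $|z|\le1/2$, this follows from $\log|1-uz|\ge-\operatorname{Re}(uz)-|uz|^2$. For $|z|>1/2$, note that $|1-uz|\ge\big|1-u|z|\big|$ and that the negative part of $\log|1-y|$ has integral $2$ over $\mathbb R$. The left side of Eq. 12 is then at least $-2/|z|\ge-4$, and the right side is at most $-16|z|^2\le-4$.

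Apply Eq. 12 to the eigenvalues of $2\tau RQ$. By Schur's inequality, their squared moduli sum to at most $4\tau^2\|R\|_F^2$. Averaging Eq. 11 over $t$ now gives

$$-\tau\operatorname{tr}(RQ)-68\tau^2\|R\|_F^2\le\tfrac12\bar\Delta+\tau^2\sqrt n\,\|R\|_F\le\tfrac12\bar\Delta+\tau^2(n+\|R\|_F^2).$$

Dividing by $\tau$ proves Eq. 10. ∎

### B.2 Volumes of subsets of neurons

For a $j\times n$ matrix $\alpha$, define its normalized squared volume by

$$\operatorname{vol}(\alpha)=\frac{\det(\alpha\alpha^\top)}{n(n-1)\cdots(n-j+1)},$$

with value $1$ when $j=0$. Write $P=V\operatorname{diag}(d_i)V^\top$ with $V$ orthogonal. Let $V_S$ consist of the columns indexed by $S$, and let $d_S=\prod_{i\in S}d_i$.

Cauchy–Binet gives $e_j(X^\top PX)=\sum_{|S|=j}d_S\det(V_S^\top XX^\top V_S)$. Also, $e_k(\lambda I+B)=\sum_{j\le k}\binom{n-j}{k-j}\lambda^{k-j}e_j(B)$. Hence, for $P\succeq0$,

$$e_k(\lambda I+X^\top PX)=\sum_{|S|\le k}\pi_S\operatorname{vol}(V_S^\top X), \tag{13}$$

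with coefficients $\pi_S\ge0$ that do not depend on $X$. For diagonal $P$, we take $V=I$, so that $V_S^\top X$ is the row submatrix $X_S$.

**Lemma 2.** *Suppose $\tau=(\log N/n)^{1/6}\le1/4$. Put $q=\lceil n\tau^4\rceil$, $\ell=4q$ and $k=n-\ell$. Fix $Q$ as in Lemma 1, and let*

$$m_t^+=\max_{|S|\le k}\log\operatorname{vol}((X_t)_S),\qquad m^-=\max_{|S|\le k}\big(-\log\operatorname{vol}((A_2)_S)\big).$$

*Then $\ell\le\tau^2n$, both variables are nonnegative, and $\mathbb E[m_t^++m^-]\le Cn\tau^2$ for all $t\in[0,2\tau]$.*

*Proof.* Since $n\tau^4=n^{1/3}(\log N)^{2/3}>1/2$, we have $q\le3n\tau^4$ and $\ell\le12n\tau^4\le\tau^2n$. Nonnegativity follows by taking $S=\emptyset$.

A Gram determinant is the product of the squared distances of successive rows to the span of the earlier rows. For $|S|\le k$, these distances are norms of projections of ranks $r=n,n-1,\dots$, all larger than $4q$.

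The entries of $X_t$ are independent and centered, with bounded sub-Gaussian norm. Their variances are at most $1+t^2$, because corresponding entries of $A_2$ and $Z$ are uncorrelated. Applying Hanson–Wright to one row at a time, conditionally on the earlier rows, gives

$$\mathbb E\operatorname{vol}((X_t)_S)^q\le\prod_{r=\ell+1}^n\left(1+t^2+C\sqrt{q/r}\right)^q\le\exp\big(q\,(nt^2+C\sqrt{qn})\big).$$

The matrix $A_2$ is standard Gaussian in both task models, so $\operatorname{vol}((A_2)_S)$ is a product of independent variables $\chi_r^2/r$. For $r>4q$,

$$\mathbb E(\chi_r^2/r)^{-q}=\prod_{i=1}^q\frac r{r-2i}\le e^{4q^2/r}\le e^{2q\sqrt{q/r}}.$$

Therefore $\mathbb E\operatorname{vol}((A_2)_S)^{-q}\le\exp(4q\sqrt{qn})$.

There are at most $N^{2n}$ subsets $S$. Using $\mathbb E\max_Sy_S\le q^{-1}\log\sum_S\mathbb Ee^{qy_S}$, we obtain

$$\mathbb E[m_t^++m^-]\le nt^2+C\sqrt{qn}+\frac{4n\log N}q\le Cn\tau^2.\qquad∎$$

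### B.3 Proof of Theorem 1

Let $\tau=(\log N/n)^{1/6}$ and $L=\tau^{-1/7}$. We need $\mathbb E\xi\le C\tau^{6/7}$. If $\tau>1/4$ or $1-\rho_b<138L\tau$, the choice $\xi=\mathcal E_*$ suffices. Assume that neither holds.

Let $\Gamma_L$ be diagonal with entries $\min\{\Gamma_{jj},L\}$, and put $Q=\Gamma_L/L$. This matrix is independent of $(A_1,A_2)$. By Eq. 13, $\Delta_t\le m_t^++m^-$ simultaneously for all diagonal $P\succeq0$ and $\lambda\ge0$. Lemmas 1 and 2 thus give one random variable $\Xi\ge0$, with $\mathbb E\Xi\le C\tau n$, such that every learner satisfies

$$\operatorname{tr}(RQ)\ge-69\tau\|R\|_F^2-\Xi.$$

Since $\Gamma\succeq\Gamma_L\succeq(1-\rho_b)I$,

$$\begin{aligned}\|(\rho I+R^\top)\Gamma^{1/2}\|_F^2&\ge\rho^2\operatorname{tr}\Gamma_L+2\rho L\operatorname{tr}(RQ)+(1-\rho_b)\|R\|_F^2\\&\ge\rho^2\operatorname{tr}\Gamma_L-2L\Xi.\end{aligned}$$

This inequality is preserved under limits of $Y$. By Eq. 9, the theorem holds with

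$$\xi=\left|\tfrac1n\operatorname{tr}\Gamma_L-(1-\rho_b^2)\right|+\frac{2L\Xi}n.$$

Finally, the $\Gamma_{jj}$ are i.i.d. with mean $1-\rho_b^2$, and each is bounded by one plus a $\chi_1^2$ variable. Hence $\mathbb E\xi\le C(n^{-1/2}+e^{-L/4}+L\tau)\le C\tau^{6/7}$. ∎

## Appendix C: Plasticity gating

### C.1 Proofs of Theorems 2 and 3(i)

In both constructions, $\boldsymbol w_1=A_1(A_1^\top A_1)^{-1}\boldsymbol b_1$. Condition on $\boldsymbol b_1$ and put $\boldsymbol u=\boldsymbol b_1/\|\boldsymbol b_1\|$. We have $\|\boldsymbol b_1\|\to1$ and $\max_ju_j^2\to0$. Decompose a row of $A_1$ into the independent parts $(\boldsymbol a^\top\boldsymbol u)\boldsymbol u$ and $\boldsymbol a^\perp$.

- For Theorem 2, set $v=1$. A row is selected if $|\boldsymbol a^\top\boldsymbol u|\le\theta$, which has probability of order $\theta$.
- For Theorem 3(i), set $v=e^{-2\kappa}$. Select a row if $|\boldsymbol a^\top\boldsymbol u|\le1/n$ and $\|\boldsymbol a^\perp\|^2\le vn$. By Cramér's theorem, this has probability $\exp(-\frac n2(v-1-\log v)+o(n))$. The expected number of selected rows is thus $\exp(\frac n2(1-v)+o(n))$. The rate function is strictly decreasing on $(0,1)$, so $\|\boldsymbol a^\perp\|^2/n\to v$ given selection.

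In both cases, the number $m$ of selected rows satisfies $m/n\to\infty$. Given the selected set, the corresponding row pairs $(\boldsymbol a,\boldsymbol a')$ of $(A_1,A_2)$ are i.i.d., and in operator norm

$$\Sigma:=\mathbb E\,\boldsymbol a\boldsymbol a^\top=v(I-\boldsymbol u\boldsymbol u^\top)+o(1).$$

These pairs have bounded sub-Gaussian norm. In the first case, a selected pair can be coupled to an unconditioned pair $(\boldsymbol g,\boldsymbol g')$ within distance $2(1+|\boldsymbol g^\top\boldsymbol u|)$, by changing only the $\boldsymbol u$-component of $\boldsymbol g$ and using the same transition randomness. In the second case, $\boldsymbol a^\perp$ is rotation invariant in $\boldsymbol u^\perp$ with norm at most $\sqrt n$, and $\boldsymbol a'-\rho\boldsymbol a$ is Gaussian.

Given $\boldsymbol a$, the row $\boldsymbol a'$ has mean $\rho\boldsymbol a$. Its covariance is $\sigma^2I$ for jointly Gaussian tasks and $\operatorname{diag}((1-\rho)(1+\rho a_j^2))$ for resampled tasks. In the latter case $v=1$, so $\Sigma_{jj}\to1$ uniformly in $j$, and the mean covariance is $\sigma^2I+o(1)$. Covariance estimation now gives

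$$\tfrac1mA_1^\top PA_2=\rho\Sigma+o(1),\qquad \tfrac1mK=\rho^2\Sigma+\sigma^2I+o(1).$$

Thus $K\succ0$ with high probability, and

$$M=\frac{\rho v}{\rho^2v+\sigma^2}(I-\boldsymbol u\boldsymbol u^\top)+o(1).$$

Covariance estimation over all $N$ rows gives $A_2^\top\boldsymbol w_1=\rho\boldsymbol b_1+o(1)$. Since $A_1^\top\boldsymbol w_1=\boldsymbol b_1$,

$$\mathcal E_1=\|M(\rho_b\boldsymbol b_1-A_2^\top\boldsymbol w_1)\|^2+\tfrac1n\operatorname{tr}(M\Gamma M^\top).$$

The first term vanishes because $M\boldsymbol u\to0$. For the second, $\operatorname{tr}\Gamma/n\to1-\rho_b^2$ and $\|\Gamma\|/n\to0$. Therefore

$$\mathcal E_1\to(1-\rho_b^2)\left(\frac{\rho v}{\rho^2v+\sigma^2}\right)^2,$$

which gives both claims. ∎

### C.2 Proof of Theorem 3(ii)

Let $k=\lceil n/(4+4\kappa)\rceil$ and $K_1=A_1^\top PA_1$. Invertibility of $K$ requires $\operatorname{rank}P\ge n$. Since $\lambda=0$, we may rescale $P$ so that $\sum_{|S|=k}d_S=1$. Then $e_k(K)$ and $e_k(K_1)$ are weighted averages of Gram determinants of $k$ rows of $A_2$ and $A_1$, respectively.

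**Volume estimates.** With high probability, every row of $A_2$ has squared norm at most $C(1+\kappa)n$. Hadamard's inequality then gives

$$e_k(K)\le\big(C(1+\kappa)n\big)^k. \tag{14}$$

Put $q=(n-k)/2$. The Gram determinant of $k$ fixed rows of $A_1$ is a product of $k$ independent chi-squared variables, each with at least $2q+1$ degrees of freedom. For large $n$, Stirling's formula gives

$$\mathbb E(\chi^2_{2q+1})^{-q}=\frac{2^{-q}\sqrt\pi}{(q-\frac12)!}\le\left(\frac e{n-k}\right)^q.$$

By Markov's inequality and a union bound over at most $N^k$ subsets, all these determinants exceed $((n-k)e^{-2}N^{-1/q})^k$, except with probability $e^{-qk}$. Our choice of $k$ gives $(\log N)/q\le2\kappa+1$ for large $n$. Hence, with high probability,

$$e_k(K_1)\ge(c\,n\,e^{-2\kappa})^k. \tag{15}$$

**Comparison of determinants.** Let $U\in\mathbb R^{n\times k}$ contain the top $k$ orthonormal eigenvectors of $K_1$, and consider

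$$W=U^\top KM^\top U=\rho\,U^\top K_1U+\sigma(GU)^\top PA_1U.$$

Given task 1, the rows of $W$ are independent Gaussian vectors. Any scalar Gaussian $y$ satisfies $\mathbb E|y|^{-1/2}\le C|\mathbb Ey|^{-1/2}$, because its density is at most $C/|\mathbb Ey|$ within distance $|\mathbb Ey|/2$ of zero. The determinant is linear in each row, so integrating the rows one at a time gives

$$\mathbb E\big[|\det W|^{-1/2}\mid A_1,\boldsymbol b_1\big]\le C^k\det(\rho\,U^\top K_1U)^{-1/2}.$$

Moreover, $\det(U^\top K_1U)\ge e_k(K_1)/\binom nk$. By Markov's inequality, with probability at least $1-e^{-k}$,

$$|\det W|\ge(c\rho k/n)^k\,e_k(K_1).$$

On the other hand, the inequality of arithmetic and geometric means gives

$$|\det W|\le\|\wedge^kK\|\,\|\wedge^kM\|\le e_k(K)\,(\|M\|_F^2/k)^{k/2}.$$

Combining these bounds with Eqs. 14 and 15,

$$\frac{\|M\|_F^2}n\ge c\rho^2\left(\frac kn\right)^3\frac{e^{-4\kappa}}{(1+\kappa)^2}\ge c\rho^2(1+\kappa)^{-5}e^{-4\kappa}.$$

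Eq. 8 completes the proof. ∎

## Appendix D: Block-diagonal metrics

We prove Theorem 4. Fix $\tau\in(0,1/138]$, and take $Q=I$, $\ell=\lfloor\tau^2n\rfloor$ and $k=n-\ell$ in Lemma 1. The main step is to show that

$$\mathbb E\Delta_t\le nt^2+o(n)\quad\text{uniformly in }t\in[0,2\tau]. \tag{16}$$

The matrix $P$ has an orthonormal eigenbasis $V$ of $N_b$-sparse vectors. These vectors vary continuously, and volumes need not be bounded below uniformly over them. We therefore average over $G$ first.

We have $X_t=c_1A_1+c_2G$ with $c_1=\rho-t\sigma^2$ and $c_2=(1+t\rho)\sigma$. Thus $|c_1|\le1$, $c_2\ge\sigma$ and $c_1^2+c_2^2\le1+t^2$. For a $j\times n$ matrix $\alpha$ with $j\le k$, define

$$g(\alpha)=\log\mathbb E\operatorname{vol}(c_1\alpha+c_2G'),\qquad f(\alpha)=\mathbb E\log_+\frac1{\operatorname{vol}(\rho\alpha+\sigma G')},$$

where $G'$ is standard Gaussian.

Normalize the coefficients in Eq. 13 to sum to one. They and $V$ are determined by task 1, and $V_S^\top G$ is standard Gaussian given task 1. Jensen's inequality gives

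$$\Delta_t\le\log\Big(1+\sum_S\pi_S\operatorname{vol}(V_S^\top X_t)\Big)+\sum_S\pi_S\log_+\frac1{\operatorname{vol}(V_S^\top A_2)}.$$

Taking the expectation over $G$,

$$\mathbb E[\Delta_t\mid A_1,\boldsymbol b_1]\le\log2+\sup_Ug(U^\top A_1)_++\sup_Uf(U^\top A_1). \tag{17}$$

Here $U$ ranges over matrices with at most $k$ orthonormal $N_b$-sparse columns.

**Lipschitz bounds.** For a full-rank $j\times n$ matrix $\beta$, let $h_i$ be the distance from row $i$ to the span of the other rows. Then

$$\|\nabla\log\operatorname{vol}(\beta)\|_F^2=4\operatorname{tr}(\beta\beta^\top)^{-1}=4\sum_ih_i^{-2}.$$

Let $\beta$ be either of the random matrices in the definitions of $f$ and $g$. Given the other rows, $h_i^2$ is a noncentral chi-squared variable with at least $\ell+1$ degrees of freedom, multiplied by a constant that is at least $\sigma^2$. Also, $\operatorname{vol}(\beta)/h_i^2$ depends only on the other rows. Therefore

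$$\mathbb Eh_i^{-2}\le\frac1{\sigma^2(\ell-1)},\qquad \frac{\mathbb E[\operatorname{vol}(\beta)h_i^{-2}]}{\mathbb E\operatorname{vol}(\beta)}\le\frac1{\sigma^2(\ell+1)}.$$

Along any fixed segment of values of $\alpha$, the matrix $\beta$ almost surely keeps full rank, since rank deficiency has codimension at least $\ell+1\ge2$. Integrating the gradients and using Cauchy–Schwarz shows that $f$ and $g$ are Lipschitz in Frobenius norm with constant $2\sqrt{n/(\sigma^2(\ell-1))}=O(1)$.

**Uniform bound.** For fixed $U$, the matrix $U^\top A_1$ is standard Gaussian. Jensen's inequality gives

$$\mathbb Eg(U^\top A_1)\le nt^2,\qquad \mathbb Ef(U^\top A_1)\le\log\Big(1+\prod_{r=\ell+1}^n\frac r{r-2}\Big)\le\log(1+n^2).$$

The admissible matrices $U$ contain a $1/N$-net, in Frobenius norm, of size $\exp(CnN_b\log N)$. Passing to the net changes $f$ and $g$ by $O(\|A_1\|/N)$, which has bounded mean. By Gaussian concentration, the expected largest deviation of $f$ or $g$ from its mean over the net is $O(\sqrt{nN_b\log N})=o(n)$. Together with Eq. 17, this proves Eq. 16.

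**Conclusion.** Since $138\tau\le1$, Lemma 1 gives

$$\|\rho I+R^\top\|_F^2\ge\rho^2n-2\tau n-\bar\Delta/\tau.$$

By Eqs. 9 and 16, the positive part of $\mathcal E_*-(\sqrt{\mathcal E_1}+\rho\sqrt{\mathcal E_2})^2$ has mean at most $6\tau+o(1)$. As $\tau$ can be arbitrarily small, the theorem follows. ∎

## Appendix E: Plasticity of both signs

### E.1 Proof of Theorem 5

Define $S_{\nu\mu}=A_\nu^\top P_\mu A_\mu/N$.

**Means.** Let $\boldsymbol a^\nu$ denote a fixed row of $A_\nu$. These rows form a reversible Markov chain with $\mathbb E[\boldsymbol a^\nu\mid\boldsymbol a^\mu]=\rho^{|\nu-\mu|}\boldsymbol a^\mu$. Fix $\mu\ge2$, and put $\boldsymbol a=\boldsymbol a^{\mu-1}$ and $d=(n+2-\|\boldsymbol a\|^2)/2$. Eq. 7 follows from $\mathbb E[\|\boldsymbol a\|^2\boldsymbol a\boldsymbol a^\top]=(n+2)I$.

For $\nu<\mu$, the rows $\boldsymbol a^\nu$ and $\boldsymbol a^\mu$ are independent given $\boldsymbol a$, so

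$$\mathbb ES_{\nu\mu}=\rho^{\mu-\nu}\,\mathbb E[d\,\boldsymbol a\boldsymbol a^\top]=0.$$

The conditional second moment of $\boldsymbol a^\mu$ is $\rho^2\boldsymbol a\boldsymbol a^\top$ plus the covariance given in Appendix C.1. By Eq. 7, $\mathbb ES_{\mu\mu}=\gamma I$, where $\gamma=1-\rho^2$ for jointly Gaussian tasks and $\gamma=1-\rho$ for resampled tasks. For $\nu>\mu$, we have $\mathbb ES_{\nu\mu}=\rho^{\nu-\mu}\gamma I$. Lastly, $\mathbb ES_{\nu1}=\rho^{\nu-1}I$.

**Fluctuations.** Assume $N\ge n^2$. The variable $d/\sqrt n$ has bounded sub-exponential norm, so

$$\Pr[|d|>\sqrt N]\le2e^{-c\sqrt{N/n}}\le2e^{-cN^{1/4}}.$$

With high probability, no rate exceeds $\sqrt N$ in magnitude. Discarding such rates changes $\mathbb ES_{\nu\mu}$ by $o(n/\sqrt N)$ in operator norm.

For unit vectors $\boldsymbol u$ and $\boldsymbol v$, let

$$y=d\,\mathbf 1\{|d|\le\sqrt N\}\,(\boldsymbol u^\top\boldsymbol a^\nu)(\boldsymbol v^\top\boldsymbol a^\mu).$$

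Cauchy–Schwarz and the Gaussian moment bounds give $\mathbb E|y|^p\le C^p\,p!\,n\,N^{(p-2)/2}$ for all integers $p\ge2$. By Bernstein's inequality, the sum of $N$ independent copies is within $C(\sqrt{Nnx}+\sqrt N\,x)$ of its mean, except with probability $2e^{-x}$. Take $x=5n$, and let $\boldsymbol u$ and $\boldsymbol v$ range over a $1/4$-net of size at most $9^n$. With high probability,

$$\max_{\nu,\mu\le T}\|S_{\nu\mu}-\mathbb ES_{\nu\mu}\|\le Cn/\sqrt N.$$

The case $\mu=1$ is covered by the same argument with $d=1$.

**Learning.** If $N/n^2$ exceeds a large constant, then $S_{\mu\mu}\succeq\gamma I/2$ for every $\mu$. The residual of the $\mu$-th flow decays as $e^{-NS_{\mu\mu}t}$, so the flow converges and fits task $\mu$. Put $\boldsymbol w_0=0$ and $\boldsymbol r_\mu=\boldsymbol b_\mu-A_\mu^\top\boldsymbol w_{\mu-1}$. Then

$$A_\nu^\top(\boldsymbol w_\mu-\boldsymbol w_{\mu-1})=S_{\nu\mu}S_{\mu\mu}^{-1}\boldsymbol r_\mu.$$

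The matrix on the right has bounded norm for all $\nu$, and norm at most $Cn/\sqrt N$ for $\nu<\mu$.

With high probability, $\|\boldsymbol b_\mu\|\le2$ for all $\mu$, and induction on $\mu$ gives $\|\boldsymbol r_\mu\|\le C(\rho,T)$. Summing over $\mu>\nu$ yields $\|A_\nu^\top\boldsymbol w_T-\boldsymbol b_\nu\|\le C(\rho,T)\,n/\sqrt N$.

For $T=2$, the matrix bounds do not involve $\boldsymbol b_2$, and $\mathbb E[\|\boldsymbol r_2\|^2\mid A_1,\boldsymbol b_1,A_2]\le C$ with high probability. This gives the bound on $\mathcal E_1$. ∎

### E.2 Proof of Theorem 6

Here constants may depend on $\rho$. Since $\lambda=0$, we have $M=\rho I+R^\top$ and

$$A_2^\top P\Psi=0,\qquad\text{where }\Psi=Z-A_2R. \tag{18}$$

If $\|R\|_F>2\sqrt n$, then $\|M\|_F\ge\sqrt n$, and Eq. 8 gives the claim. We therefore assume $\|R\|_F\le2\sqrt n$. Because $\|M\|_F^2\ge\rho^2n+2\rho\operatorname{tr}R$, it suffices to show, for every fixed $\delta\in(0,\sigma/24)$, that $|\operatorname{tr}R|\le C\delta^{1/4}n$ outside an event of vanishing probability.

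We work on the high-probability event that $\|A_2\|\le3\sqrt N$ and that all rows of $A_2$ and $Z$ have squared norm at most $2n$. Since $N\le n^2$ for large $n$, this gives $\|\Psi\|_*\le Cn^2$.

**Step 1: a small family of subspaces.** Let $h=\min\{N,\lceil n^{3/2}\rceil\}$. Choose $h$ diagonal positions, and fill the remaining positions with a vector of norm at most $2\sqrt N$ whose entries are multiples of $\delta$. There are at most $N^h(C/\delta)^N$ such choices.

For each choice, treat the $h$ chosen entries as variables. This gives a family of diagonal matrices $P'$. When $P'A_2$ has rank $n$, the projection onto its column space has entries $p_{ij}/p_0$. Here $p_0=\det(A_2^\top P'^2A_2)>0$, and all these polynomials have degree at most $2n$.

Consider the signs of $p_{ij}-mn^{-10}p_0$ for all $i,j$ and all integers $|m|\le n^{10}$. At most $e^{Ch\log n}$ sign vectors occur. Two projections with the same sign vector differ by at most $Nn^{-10}\le n^{-8}$ in operator norm.

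For each sign vector, keep an orthonormal basis $U\in\mathbb R^{N\times n}$ of one representative subspace. The resulting family $\mathcal U$ depends only on $A_2$, and

$$\log|\mathcal U|\le Ch\log n+N\log(C/\delta)=o(n^2).$$

**Step 2: rounding the plasticity matrix.** We claim that, with high probability, some $U\in\mathcal U$ satisfies

$$\|U^\top\Psi\|_*\le C\delta n^{3/2}. \tag{19}$$

Call the $h$ diagonal entries $d_i$ of $P$ that are largest in magnitude *heavy*, and the others *light*. If there is no nonzero light entry, then $P$ is one of the matrices $P'$, and Eq. 18 gives the claim. Otherwise, rescale $P$ so that the squares of the light entries sum to $N$.

We first bound $J=(A_2^\top P^2A_2)^{-1/2}$. Let $d_*$ be the smallest heavy magnitude. Put $\omega_i=\min\{d_i^2,d_*^2\}$ and $\bar\omega=\sum_i\omega_i$. Then $\bar\omega\ge N$ and $\bar\omega\ge h\max_i\omega_i$. Condition on task 1. For a fixed unit vector $\boldsymbol u$, the inequalities of Anderson and Bernstein give

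$$\Pr\Big[\sum_i\omega_i(A_2\boldsymbol u)_i^2\le\frac{\sigma^2\bar\omega}4\Big]\le\Pr\Big[\sum_i\omega_i(G\boldsymbol u)_i^2\le\frac{\bar\omega}4\Big]\le2e^{-ch}.$$

A net of the unit sphere with mesh $\sigma/(12\sqrt N)$ has size $e^{O(n\log n)}$, whereas $h\ge n^{3/2}$ in the present case. Passing to the net changes $\|\operatorname{diag}(\omega_i)^{1/2}A_2\boldsymbol u\|$ by at most $\sigma\sqrt{\bar\omega}/4$. So with high probability, this norm is at least $\sigma\sqrt{\bar\omega}/4$ for every unit $\boldsymbol u$. Since $\omega_i\le d_i^2$,

$$\|J\|\le\frac4{\sigma\sqrt N}.$$

Now round each light entry to an adjacent multiple of $\delta$, independently and without bias. Let $D$ be the diagonal matrix of rounding errors. The expected squared Frobenius norms of $A_2^\top DZ$ and $A_2^\top DA_2$ are each at most $4\delta^2Nn^2$. Fix a rounding for which both norms are at most $3\delta n\sqrt N$. The matrix $P+D$ is one of the matrices $P'$ of Step 1.

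Put $\tilde U=(P+D)A_2J$. The columns of $PA_2J$ are orthonormal, and $\|DA_2J\|\le12\delta/\sigma\le1/2$. Hence the least singular value of $\tilde U$ is at least $1/2$. By Eq. 18,

$$\|\tilde U^\top\Psi\|_*\le\|J\|\left(\sqrt n\,\|A_2^\top DZ\|_F+\|A_2^\top DA_2\|_F\|R\|_F\right)\le C\delta n^{3/2}.$$

Orthonormalizing $\tilde U$ at most doubles this norm. Passing to the representative in $\mathcal U$ adds at most $n^{-8}\|\Psi\|_*$. This proves Eq. 19.

**Step 3: estimates for every member of the family.** For $U\in\mathcal U$, put

$$\hat A=U^\top A_2/\sqrt n,\qquad \hat Z=U^\top Z/\sqrt n.$$

For jointly Gaussian tasks, $Z$ is independent of $A_2$. Given $A_2$, the entries of $\hat Z$ are therefore i.i.d. $\mathcal N(0,\sigma^2/n)$.

Let $\Pi$ project onto the left singular vectors of $\hat A$ with singular values below $\sqrt\delta$, and let $r$ be its rank. Let $\hat A^\sharp$ be the pseudo-inverse of $(I-\Pi)\hat A$, so that $\|\hat A^\sharp\|\le\delta^{-1/2}$. With high probability, all $U\in\mathcal U$ satisfy

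$$|\operatorname{tr}(\hat A^\sharp\hat Z)|\le\delta n,\qquad \|\Pi\hat Z\|_*\ge\sigma r/4-\delta n. \tag{20}$$

Indeed, the trace is a centered Gaussian with variance at most $1/\delta$. The nuclear norm is a $1$-Lipschitz function of the underlying standard Gaussians. For $r\ge1$, its mean is at least

$$\frac{(\mathbb E\|\Pi\hat Z\|_F)^2}{\mathbb E\|\Pi\hat Z\|}\ge\frac{\sigma^2r/2}{2\sigma}=\frac{\sigma r}4.$$

Each inequality in Eq. 20 thus fails with probability at most $2e^{-\delta^3n^2/2}$, and a union bound over $\mathcal U$ applies.

**Step 4: the trace.** Take the matrix $U$ from Step 2, so that $\|\hat Z-\hat AR\|_*\le C\delta n$. Then

$$\|\Pi\hat Z\|_*\le\sqrt\delta\,\|R\|_*+C\delta n\le C\sqrt\delta\,n,$$

and Eq. 20 gives $r\le C\sqrt\delta\,n$. Write

$$\operatorname{tr}R=\operatorname{tr}\big((I-\hat A^\sharp\hat A)R\big)+\operatorname{tr}\big(\hat A^\sharp(\hat AR-\hat Z)\big)+\operatorname{tr}(\hat A^\sharp\hat Z).$$

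The matrix $I-\hat A^\sharp\hat A$ is an orthogonal projection of rank $r$. The three terms are therefore bounded in magnitude by $2\sqrt{rn}$, $C\sqrt\delta\,n$ and $\delta n$. Hence $|\operatorname{tr}R|\le C\delta^{1/4}n$, as required. ∎
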